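# A Short Proof of the Asymptotic Convergence Rate of the $(\mu/\mu_w,\lambda)$-ES under Two Multiplicative Noise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jungeilges, Chotard and Auger showed that, on the sphere function, log-normal noise and its first-order approximation give the $(\mu/\mu_w,\lambda)$-ES the same normalized convergence rate in the limit of infinite dimension. Their theorem assumes a uniform integrability property that they leave unproven. We give a short, self-contained proof that needs no such assumption. The error made by replacing $\ln y$ with $y-1$ has a constant sign, so it suffices to bound its mean for a single Gaussian vector, without selection and without noise. This bound follows by averaging over circles in a plane.

**Keywords:** Evolution Strategy · Multiplicative Noise · Convergence Rate.

## 1 Introduction

Evolution strategies (ES) see their objective function only through a ranking of candidate solutions, and noise slows them down by corrupting this ranking. A standard setting in which to quantify the loss is the sphere function in dimension $d$ with multiplicative noise, where an evaluation at $x$ returns $\|x\|^2\eta$. Two natural choices for the random factor are the log-normal (LN) and first-order (FO) models,

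$$\eta=\exp\Big(\frac{\sigma_\varepsilon}{d}\xi\Big)\quad\text{(LN)},\qquad\qquad \eta=1+\frac{\sigma_\varepsilon}{d}\xi\quad\text{(FO)},\tag{1}$$

where $\sigma_\varepsilon>0$ is the noise strength and $\xi$ is standard normal.

The large-$d$ behavior under the first-order model was derived within progress rate theory by Arnold and Beyer [4], and weighted recombination was treated by Arnold [3]. Without noise, rigorous results are available for the convergence rate [6] and for the quality gain, which involves no logarithm [2]. Jungeilges, Chotard and Auger [7, Theorem 1] obtained the limit of the normalized convergence rate for both models in (1). They compute the almost sure limit of the normalized log-progress, and assume uniform integrability in order to pass to expectations. They describe the verification of this assumption as technical, and expect it to follow the steps of [6, Proposition 4].

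The aim of this paper is to prove their theorem by a simpler argument in which this question does not arise. The obstacle is the logarithm, which is singular at the optimum and is applied to a sum of selected, hence non-Gaussian, steps. We remove it before looking at the selection, using one estimate on one Gaussian vector. What remains is linear in $\lambda$ scalar normal variables. For this linear part we use the same limiting ranking as [7], together with the classical formula for concomitants of normal order statistics [5], which we prove again.

Section 2 fixes the notation. Section 3 linearizes the log-progress for an arbitrary selection rule. Section 4 deduces the theorem and compares the proof with that of [7].

## 2 The $(\mu/\mu_w,\lambda)$-ES with Scale-Invariant Step-Size on the Noisy Sphere

Fix integers $1\le\mu\le\lambda$, real weights $w=(w_1,\dots,w_\mu)$ and $\sigma>0$. The weights need not be positive, ordered or normalized. The step-size is $\sigma/d$ times the distance to the optimum. By scale and rotation invariance, it suffices to describe one iteration started at $e_1=(1,0,\dots,0)\in\mathbb R^d$.

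Let $U^i_k$ and $\xi^i$, for $1\le i\le\lambda$ and $k\ge1$, be independent standard normal variables. In dimension $d$, put $U^i=(U^i_1,\dots,U^i_d)$ and let $\eta^i$ be obtained from $\xi^i$ by one of the models (1). All dimensions thus share one probability space. The $i$th candidate solution receives the noisy value

$$F^i=\Big\|e_1+\frac\sigma d U^i\Big\|^2\eta^i .$$

Let $s$ be the permutation of $\{1,\dots,\lambda\}$ such that $F^{s(1)}\le\dots\le F^{s(\lambda)}$, with ties broken by index. It depends on $d$ and on the noise model. The convergence rate is the expected log-progress

$$G\Big(\frac\sigma d\Big)=\mathbb E\ln\Big\|e_1+\frac\sigma d\sum_{i=1}^\mu w_iU^{s(i)}\Big\| ,\tag{2}$$

written $G^{\mathrm{LN}}$ or $G^{\mathrm{FO}}$ according to the model. This is the function defined in [7, Eq. (16)], where it arises as the long-run slope of the log-distance to the optimum. We use only the definition (2).

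## 3 When Selection Does Not Matter: Linearizing the Logarithm

We need the classical sub-mean value inequality [9]: *if $\varphi\in C^2(\mathbb R^2)$ and $\Delta\varphi\ge0$, then the average of $\varphi$ over any circle is at least its value at the center.* Indeed, by the divergence theorem, the derivative of this average with respect to the radius $\rho$ is $1/(2\pi\rho)$ times the integral of $\Delta\varphi$ over the disc.

**Lemma 1.** *Let $d\ge3$, $a\ge0$ and $N\sim\mathcal N(0,I_d)$. Then*

$$\mathbb E\,\Big|\,d\ln\Big\|e_1+\frac adN\Big\|-aN_1-\frac{a^2}2\Big|\;\le\;\delta_d(a):=\frac{a^2}{\sqrt{2d}}+\frac{4a^2+a^4}{4d}.$$

*Proof.* We may assume $a>0$. Put $y=\|e_1+\frac adN\|^2$. Since $d(y-1)=2aN_1+a^2\|N\|^2/d$, the expression inside the absolute value equals

$$\frac{a^2}2\Big(\frac{\|N\|^2}d-1\Big)-\frac d2\,(y-1-\ln y).$$

The first term is centered with standard deviation $a^2/\sqrt{2d}$, which bounds its mean absolute value. In the second term $y-1-\ln y\ge0$, so we only have to bound its mean.

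Write $y=\|z\|^2+c$, where $z=(1,0)+\frac ad(N_1,N_2)$ and $c=\frac{a^2}{d^2}\sum_{k=3}^dN_k^2$ are independent. For fixed $c>0$, the function $z\mapsto\ln(\|z\|^2+c)$ on $\mathbb R^2$ has Laplacian $4c/(\|z\|^2+c)^2>0$. The law of $z$ is invariant under rotations about $(1,0)$, so the sub-mean value inequality gives

$$\mathbb E(\ln y\mid c)\ge\ln(1+c)\ge c-c^2/2 .$$

Since $\mathbb E(y-1\mid c)=2a^2/d^2+c$ and $\mathbb E(c^2)=a^4(d-2)/d^3$, we obtain

$$\mathbb E(y-1-\ln y)\le\frac{2a^2}{d^2}+\frac{\mathbb E(c^2)}2\le\frac{4a^2+a^4}{2d^2}.\qquad\square$$

Selection chooses among finitely many recombined steps, each of which is Gaussian. The lemma therefore carries over to the selected step, however it is chosen.

**Proposition 1.** *Let $d\ge3$. The expectation in (2) is finite, and*

$$\Big|\,d\,G\Big(\frac\sigma d\Big)-\frac{\sigma^2}2\|w\|^2-\sigma\sum_{i=1}^\mu w_i\,\mathbb E\big(U_1^{s(i)}\big)\Big|\le\lambda!\,\delta_d(\sigma\|w\|).\tag{3}$$

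*The same holds if $s$ is replaced in (2) and (3) by any random permutation.*

*Proof.* For a fixed permutation $\pi$, put

$$R_\pi=d\ln\Big\|e_1+\frac\sigma d\sum_{i=1}^\mu w_iU^{\pi(i)}\Big\|-\sigma\sum_{i=1}^\mu w_iU_1^{\pi(i)}-\frac{\sigma^2}2\|w\|^2 .$$

The vector $\sum_iw_iU^{\pi(i)}$ has the law of $\|w\|N$, so $\mathbb E|R_\pi|\le\delta_d(\sigma\|w\|)$ by Lemma 1. Now take expectations in $|R_s|\le\sum_\pi|R_\pi|$. $\square$

The variable $y$ in Lemma 1 is a scaled noncentral $\chi^2$ variable, and closed forms and bounds for its expected logarithm are known [8]. In the ES literature, the singularity of the logarithm has also been controlled by comparison with an exact line search, an idea of Jägersküpper used in [1, Section 4.3] to bound the progress by $1/d$. Neither tool is needed here.

## 4 Asymptotic Convergence Rate: One Limit for Both Models

The right-hand side of (3) tends to zero as $d\to\infty$. The noise can thus affect the limit only through the numbers $\mathbb E(U_1^{s(i)})$. Computing their limits gives [7, Theorem 1], with its integrability assumption removed.

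**Theorem 1.** *For all $\sigma,\sigma_\varepsilon>0$,*

$$\lim_{d\to\infty}d\,G^{\mathrm{LN}}\Big(\frac\sigma d\Big)=\lim_{d\to\infty}d\,G^{\mathrm{FO}}\Big(\frac\sigma d\Big)=\frac{\sigma^2}2\sum_{i=1}^\mu w_i^2+\frac{2\sigma}{\sqrt{4+\sigma_\varepsilon^2/\sigma^2}}\sum_{i=1}^\mu w_i\,\mathbb E(\mathcal N^{i:\lambda}),\tag{4}$$

*where $\mathcal N^{1:\lambda}\le\dots\le\mathcal N^{\lambda:\lambda}$ are the order statistics of $\lambda$ independent standard normal variables.*

*Proof.* Put $\tau=\sqrt{4\sigma^2+\sigma_\varepsilon^2}$ and

$$Y^j=\frac{2\sigma U_1^j+\sigma_\varepsilon\xi^j}\tau,\qquad V^j=\frac{\sigma_\varepsilon U_1^j-2\sigma\xi^j}\tau .$$

This change of variables is orthogonal, so these $2\lambda$ variables are independent and standard normal. Let $r$ be the permutation, defined almost surely, such that $Y^{r(1)}<\dots<Y^{r(\lambda)}$.

In both models $d(\eta^j-1)\to\sigma_\varepsilon\xi^j$, and in particular $\eta^j\to1$. Also $\|U^j\|^2/d\to1$ almost surely, by the law of large numbers. Hence, almost surely,

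$$d(F^j-1)=\Big(2\sigma U_1^j+\sigma^2\frac{\|U^j\|^2}d\Big)\eta^j+d(\eta^j-1)\;\longrightarrow\;\sigma^2+\tau Y^j .$$

These $\lambda$ limits are distinct, so $s=r$ for all sufficiently large $d$. By dominated convergence, with the bound $\max_j|U_1^j|$,

$$\mathbb E\big(U_1^{s(i)}\big)\;\longrightarrow\;\mathbb E\big(U_1^{r(i)}\big)=\frac{2\sigma}\tau\,\mathbb E\big(Y^{r(i)}\big)+\frac{\sigma_\varepsilon}\tau\,\mathbb E\big(V^{r(i)}\big)=\frac{2\sigma}\tau\,\mathbb E(\mathcal N^{i:\lambda}).\tag{5}$$

The last equality holds because the $V^j$ are centered and independent of $r$. Inserting (5) into (3) gives (4), since $2\sigma^2/\tau=2\sigma/\sqrt{4+\sigma_\varepsilon^2/\sigma^2}$. $\square$

The proof in [7] expands the squared norm of the recombined step into a double sum, and applies the law of large numbers to the squares and to the cross terms. It then expands the logarithm and the noisy values, and carries a product of ranking indicators through the limit. After these steps, the exchange of limit and expectation still has to be justified. Here the recombined step is treated as a single Gaussian vector, so there are no cross terms, and the inequality $|R_s|\le\sum_\pi|R_\pi|$ takes the place of the indicators. Lemma 1 gives the linearization and the control of its expectation at once. The only remaining exchange of limit and expectation is (5), where the dominating variable does not depend on $d$.

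Although we did not use it, the property assumed in [7] follows as well. The family to which their proof applies it is

$$Z_d=\lambda!\,d\ln\Big\|e_1+\frac\sigma d\sum_{i=1}^\mu w_iU^i\Big\|\;\mathbb 1_{\{F^1\le\dots\le F^\lambda\}} .$$

We have $|Z_d|/\lambda!\le|R_{\mathrm{id}}|+\big|\sigma\sum_iw_iU_1^i+\sigma^2\|w\|^2/2\big|$. The first term tends to zero in $L^1$ and the second is a fixed integrable variable, so $(Z_d)_{d\ge3}$ is uniformly integrable.

Finally, the normality of the noise serves only to evaluate $\mathbb E(U_1^{r(i)})$. Suppose the $\xi^j$ are i.i.d. with an arbitrary law, independent of the $U^j$. The $Y^j$ are still independent and have densities, so they are almost surely distinct, and the convergence in (5) remains valid. The two models (1) then share the limit $\frac{\sigma^2}2\|w\|^2+\sigma\sum_iw_i\mathbb E(U_1^{r(i)})$, with no moment condition on the noise.

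## 5 Conclusion

We proved the common limit of the convergence rates under log-normal and first-order noise without any integrability assumption. The proof separates the two terms of (4). The quadratic term is the same for every selection rule and comes from an estimate on one Gaussian vector. The linear term depends on the noise model only through the limit of $d(\eta-1)$, which explains why the two models agree. As in [7], the population size is fixed throughout, and we made no attempt to optimize the factor $\lambda!$ in (3).
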